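# Maximum residual coherence: Detecting nonlinear connectivity after an unrestricted search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum residual coherence picks the nonlinear term and the frequency that best explain one time series once the linear effect of another is removed. We show that its null distribution is asymptotically the one obtained by replacing the response with Gaussian white noise, uniformly over all families of candidate terms, finite or infinite. The input needs only a first moment bound and a bound on its averaged periodogram. The noise is a linear process, independent of the input, whose innovations have a smooth density with exponential tails. Frequencies stay away from $0$, $2\pi/3$ and $\pi$, and the number $m$ of Fourier frequencies in a window satisfies $m^3\log n/n^2\to0$, where $n$ is the sample size. This bandwidth condition cannot be weakened. The proof rests on a central limit theorem for the discrete Fourier transform that is uniform over products of arbitrary Borel sets, one for each block of $m$ frequencies. For a stationary input with summable cumulants and positive spectrum, we also treat the search over all lagged products of bounded order, with polynomially many lags and disjoint bands of polynomial width. There the maximum has a parameter-free Gumbel limit, and the resulting test attains the sharp detection boundary under Gaussian white noise.

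## 1 Introduction

Studies of brain functional connectivity ask whether the signal recorded in one region helps to explain the signal recorded in another. Coherence answers this question for linear relationships. When a relationship is nonlinear, the analyst rarely knows its form, its time lags or its frequency band, and has to search for all three in the same data.

A tool for this search goes back to the orthogonal decomposition of Kimelfeld (1974) and the lagged coherence of Kedem-Kimelfeld (1975). One adds a product such as $X_1(t)X_1(t-u)$ to a linear system and measures the gain in coherence. Khan, Katzoff and Kedem (2014) maximized the gain over lags and frequencies, which gives the *maximum residual coherence*, and Zhang and Kedem (2021) studied an integrated version. Goto, Zhang, Kedem and Chen (2023) observed that the maximum had no testing theory and that such supremum statistics are hard to analyze. They introduced the residual spectrum and derived an $L_2$-type test for a covariate, or a finite list of lags, fixed in advance. In their analysis of fMRI data the lag is selected from the data and then treated as fixed. How to assess the outcome of the search itself remained open.

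Maxima in the frequency domain have a long literature. Woodroofe and Van Ness (1967) and Wu and Zaffaroni (2018) treated spectral density estimates in fixed dimension, and Davis and Mikosch (1999) treated the periodogram. Rosuel, Loubaton and Vallet (2021) found a Gumbel limit for the largest coherence among many independent Gaussian series. Krampe and Paparoditis (2022) treated the maximum of a given partial coherence over a frequency grid. Chang, Jiang, McElroy and Shao (2022) obtained Gaussian approximations for maxima over the entries of a large spectral matrix. Lagged products of one series, however, are neither independent nor Gaussian, and their range of dependence grows with the lag. Moreover, approximations of the type developed by Chernozhukov, Chetverikov and Kato (2013, 2017) restrict the number or the entropy of the candidates.

We show that no restriction on the candidates is needed. Let $m$ be the number of Fourier frequencies in a smoothing window. Throughout, the noise is a linear process independent of the input, and frequencies stay away from $0$, $2\pi/3$ and $\pi$. The results are as follows.

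1. Suppose that $m^3\log n/n^2\to0$ and that the innovations have a smooth density with exponential tails. Then blocks of $m$ Fourier coefficients of the noise behave as independent Gaussian vectors on all product sets (Theorem 3.1). Consequently, under a mild size condition on the input, the maximum residual coherence over *any* family of covariates can be calibrated by repeating the search on Gaussian white noise (Theorem 4.1).
2. The bandwidth condition is necessary for this conclusion. When $m\gg n^{2/3}$, the kurtosis of the noise alone can make a suitably chosen search report a connection between independent series with probability tending to one (Theorem 4.2).
3. For a stationary input with summable cumulants and positive spectrum, consider all lagged products of bounded order on disjoint bands of polynomial width. The lags may be as large as any fixed power of $n$. Under the same bandwidth condition the maximum has an explicit Gumbel limit, and the innovations need only have all moments (Theorem 4.3). Under Gaussian white noise no test has a lower detection boundary (Theorem 4.4).

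The exponent $2/3$ comes from a cancellation. Three frequencies of one narrow band cannot add up to zero modulo $2\pi$, whatever their signs, so skewness drops out inside a band. Different bands do resonate, and the main step of the proof shows that product events do not see these resonances.

The paper is organized as follows. Section 2 defines the statistic. Section 3 gives the model and the Gaussian approximation. Section 4 develops the test and its optimality. All proofs are in Appendix A. The results are asymptotic, and no numerical study is included.

## 2 Maximum residual coherence

Let $X_0$ be the response and $X_1$ the input. For a real series $V$, put
$$d_V(l):=n^{-1/2}\sum_{t=1}^nV(t)e^{-\mathrm it\lambda_l},\qquad \lambda_l:=2\pi l/n,$$
and write $d_0,d_1$ for the transforms of $X_0,X_1$. A *band* is a set $I$ of consecutive integers in $(0,n/2)$, and $d_V(I):=(d_V(l))_{l\in I}$. Fix a compact set
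$$\Lambda\subset(0,\pi)\setminus\{2\pi/3\}$$
with nonempty interior. A band is *in $\Lambda$* if all its frequencies are.

A *window* is a vector $w$ of nonnegative weights supported on a band in $\Lambda$ with at most $m$ elements. It defines the smoothed periodograms $\hat f_{UV}:=\sum_lw_ld_U(l)\overline{d_V(l)}$. Given a covariate $Z$, project $d_0$ and $d_Z$ on the orthogonal complement of $d_1$ in this weighted inner product. The *residual coherence* $\hat R(w,Z)$ is the squared modulus of the cosine between the two residuals, and it is zero if either residual vanishes. When the denominator below is nonzero,
$$\hat R(w,Z)=\frac{|\hat f_{11}\hat f_{0Z}-\hat f_{01}\hat f_{1Z}|^2}{(\hat f_{11}\hat f_{ZZ}-|\hat f_{1Z}|^2)(\hat f_{11}\hat f_{00}-|\hat f_{01}|^2)}.$$

In the notation of Goto et al. (2023), this is the estimated residual spectrum $\hat f_{G_2G_2}$ divided by $\hat f_{00}-\hat f_{G_1G_1}$. The earlier criterion divides by $\hat f_{00}$. Both versions select the same covariate at each frequency. We use the present one because it is unchanged when $d_0$ is replaced, on the window, by
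$$c\,d_0+c'd_1,\qquad c,c'\in\mathbb C,\ c\ne0. \tag{1}$$

For a nonrandom family $\mathcal W$ of windows and a family $\mathcal Z\subset\mathbb R^n$ of covariates, the *maximum residual coherence* is
$$R_n:=\sup_{w\in\mathcal W}\ \sup_{Z\in\mathcal Z}\hat R(w,Z).$$
It is lower semicontinuous in the response, and hence measurable in it. The windows may overlap. In particular, they may be the translates of a compactly supported kernel over a continuum of frequencies. The family $\mathcal Z$ may depend on the input in any way, but not on the response. It may consist, for instance, of the lagged products of every order, or of the outputs of a neural network for all values of its weights.

## 3 Gaussian approximation

We consider the model
$$X_0(t)=\zeta+\sum_{k\in\mathbb Z}b(k)X_1(t-k)+G(t)+\epsilon(t),\qquad \epsilon(t)=\sum_{k\in\mathbb Z}a(k)\xi_{t-k}, \tag{2}$$
where $G$ is an unknown function of the input process. Put $A(\lambda):=\sum_ka(k)e^{-\mathrm ik\lambda}$, and define $B(\lambda)$ from $b$ in the same way.

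**Assumption 3.1.**

- **(A1)** The $\xi_t$ are i.i.d. and independent of $X_1$, with mean zero, variance one and moments of all orders. Moreover, $\sum_k(1+|k|)(|a(k)|+|b(k)|)<\infty$, and $A$ has no zero in $\Lambda$.
- **(A2)** $m\ge3$ and $m^3\log n/n^2\to0$.
- **(A3)** $\xi_t$ has a density $e^{\psi}$, where $\psi\in C^3(\mathbb R)$, $\psi''$ and $\psi'''$ are bounded, and $\limsup_{|x|\to\infty}\operatorname{sgn}(x)\psi'(x)<0$.

**Example 3.1.** After standardization, (A3) holds for the logistic and skew-normal laws, for finite normal mixtures, and for the sum of a bounded variable and an independent normal one. Symmetry is not required.

Let $\gamma$ denote the standard complex normal law in the dimension at hand. For bands $I_j$, let $\omega_j$ be the lowest frequency of $I_j$.

**Theorem 3.1.** *Suppose (A1)–(A3), and let $\eta_n^2\log n\to0$. Let $I_1,\dots,I_M$ be disjoint bands in $\Lambda$ with at most $m$ elements each. Put $Y_j:=d_\epsilon(I_j)/A(\omega_j)+\mu_j$, where the $\mu_j$ are nonrandom vectors of Euclidean norm at most $\eta_n$. Then*
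$$\sup_{\mathcal B_1,\dots,\mathcal B_M}\Big|\mathrm P(Y_1\in\mathcal B_1,\dots,Y_M\in\mathcal B_M)-\prod_{j=1}^M\gamma(\mathcal B_j)\Big|\to0,$$
*where the supremum is over all Borel sets. The convergence is uniform in $M$, the bands and the $\mu_j$.*

**Remark 3.1.** The classical distribution theory of coherence treats a fixed number of Fourier coefficients as independent complex normals (Goodman, 1963; Brillinger, 1981). Here the total dimension may be proportional to $n$, and each factor is an arbitrary set in dimension almost $n^{2/3}$. With $M=1$, the theorem gives convergence in total variation. Some smoothness is indispensable, since the transform of discrete white noise lies in a countable set.

## 4 Test for the existence of a nonlinear term

The null hypothesis is $H_0:G=0$ in (2). Let $R_n^*$ be the statistic computed from the same input, windows and covariates, with the response replaced by independent standard Gaussian white noise. Its conditional law given $X_1$ involves no unknown quantity and can be simulated.

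**Assumption 4.1.** $\sup_t\mathrm E|X_1(t)|<\infty$, and $\max_I|d_1(I)|^2=O_p(m+\sqrt n)$, where the maximum is over bands with at most $m$ elements.

This assumption requires neither stationarity nor mixing.

**Theorem 4.1.** *Suppose (A1)–(A3) and Assumption 4.1. Under $H_0$, there are random variables $\varepsilon_n=\varepsilon_n(X_1)$, tending to zero in probability, such that for all families $\mathcal W$ and $\mathcal Z$,*
$$\sup_x\big|\mathrm P(R_n\le x\mid X_1)-\mathrm P(R_n^*\le x\mid X_1)\big|\le\varepsilon_n.$$

Fix $\alpha\in(0,1)$, and let $c_\alpha^*$ be the smallest conditional $(1-\alpha)$-quantile of $R_n^*$. The *calibrated test* rejects $H_0$ when $R_n>c_\alpha^*$. By Theorem 4.1 its size is at most $\alpha+o(1)$. It equals $\alpha+o(1)$ when $R_n^*$ has a continuous conditional law. A wider search raises the critical value and may cost power, but it does not endanger the level.

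The next theorem shows that the restrictions on the bandwidth and on the frequency $2\pi/3$ are real. Let $\kappa_3$ and $\kappa_4$ be the third and fourth cumulants of $\xi_t$.

**Theorem 4.2.** *Let $m\geq3$ and $m=o(n)$.*

*(i) Suppose $\limsup m^3\log n/n^2>0$. Let $X_0(t)=X_1(t-1)+\epsilon(t)$, where $X_1$ and $\epsilon$ are independent standard Gaussian white noises. Then there are families $\mathcal W,\mathcal Z$ for which $\limsup\mathrm P(R_n>c_\alpha^*)>\alpha$.*

*(ii) Let $X_0(t)=\xi_t$ satisfy (A1) and (A3), with an arbitrary input. Let $\mathcal W$ consist of the indicator of one band with $m$ elements. If $\kappa_4\ne0$ and $m^3/n^2\to\infty$, there is a family $\mathcal Z$ for which $\mathrm P(R_n>c^*_\alpha)\to1$.*

*(iii) If the band in (ii) is instead centered at the frequency $2\pi/3$, the same conclusion holds when $\kappa_3\ne0$ and $m^2/n\to\infty$.*

**Remark 4.1.** In (ii) the two series are independent and the noise is white, so the failure is not due to smoothing bias or to the color of the noise. Goto et al. (2023) use lag windows of length $o(n^{1/3})$, which corresponds to $m\gg n^{2/3}$. Bandwidths suited to their test of a fixed covariate are therefore too wide for an unrestricted search.

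We turn to the search for which the statistic was designed. For a fixed order $K\ge2$ and a maximal lag $L$, let $\mathcal V$ consist of the *lagged products*
$$Z_u(t):=\prod_{i=1}^kX_1(t-u_i),\qquad 2\le k\le K,\quad 0=u_1\le u_2\le\dots\le u_k\le L.$$
There are $N=\binom{L+K}{K-1}-1$ lag patterns $u$. The input is observed from time $1-L$ onward.

**Assumption 4.2.**

- **(B1)** $X_1$ is centered and strictly stationary, with moments of all orders and an everywhere positive spectral density $f_{11}$. For each $k\ge2$,
$$\sum_{s_2,\dots,s_k}|\operatorname{cum}\{X_1(0),X_1(s_2),\dots,X_1(s_k)\}|<\infty.$$
- **(B2)** $\mathcal Z=\mathcal V$, and $\mathcal W$ consists of the indicators of disjoint bands $I_1,\dots,I_M$ in $\Lambda$ with exactly $m$ elements each. We have $L\to\infty$ and, for some $c>0$, $m\ge n^c$, $M\ge n^c$ and $L\le n^{1/c}$.

The cumulant condition is weaker than Assumption 3.1 of Goto et al. (2023). By their Lemma 3.1, it holds for geometrically $\alpha$-mixing processes with all moments. It controls the lagged products however long their lags are. Write $\langle x,y\rangle:=\sum_lx_l\bar y_l$.

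**Lemma 4.1.** *Suppose (B1). For each even $q$ there is a constant $C_q$, independent of $L$, such that for all $U,V\in\mathcal V\cup\{X_1\}$ and all bands with at most $m$ elements,*
$$\mathrm E\big|\langle d_U(I),d_V(I)\rangle-\mathrm E\langle d_U(I),d_V(I)\rangle\big|^q\le C_q(m\log^2n)^{q/2}.$$
*In particular, (B1) implies Assumption 4.1.*

For this family neither simulation nor a density is needed. Define
$$T_n:=-(m-2)\log(1-R_n)-\log(MN).$$

**Theorem 4.3.** *Suppose (A1), (A2) and Assumption 4.2. Under $H_0$, $\mathrm P(T_n\le x)\to\exp(-e^{-x})$ for every real $x$.*

Thus the test that rejects when $T_n>x_\alpha:=-\log\{-\log(1-\alpha)\}$ has asymptotic size $\alpha$.

To describe its power, let $\Pi_j$ be the projection of $\mathbb C^{I_j}$ on the orthogonal complement of $d_1(I_j)$. Let $e_j(u)$ be $\Pi_jd_{Z_u}(I_j)$ scaled to unit length, or zero if this vector vanishes. Given the input, the population counterpart of $R_n$ is
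$$\rho_n(G):=\max_{j,u}\frac{|\langle d_G(I_j),e_j(u)\rangle|^2}{|\Pi_jd_G(I_j)|^2+m|A(\omega_j)|^2}.$$
For $\theta\geq0$, put $\mathcal H(\theta):=\{G\in\mathbb R^n:m\rho_n(G)\ge\theta^2\}$, and put $\ell_n:=\sqrt{\log(MN)}$. A member of $\mathcal H(\theta)$ may contain any number of further nonlinear terms.

**Theorem 4.4.** *Suppose (A1), (A2) and Assumption 4.2.*

*(i) If $\theta_n-\ell_n\to\infty$ and $\theta_n^2<m$, then $\inf_{G\in\mathcal H(\theta_n)}\mathrm P_G(T_n>x_\alpha\mid X_1)\to1$ in probability.*

*(ii) If $\theta_n-\ell_n\to-\infty$ and $\epsilon$ is standard Gaussian white noise, then every sequence of tests $\phi_n$, even one that knows $\zeta$ and $b$, satisfies*
$$\inf_{G\in\mathcal H(\theta_n)}\mathrm E_G(\phi_n\mid X_1)\le\mathrm E_0(\phi_n\mid X_1)+o_p(1).$$

Under Gaussian white noise, the smallest uniformly detectable residual coherence is therefore asymptotic to $\{\log M+(K-1)\log L\}/m$, and the maximum residual coherence attains it.

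## Appendix A: Proofs

Put $\delta:=m/n$. Under (A2), $\delta\le n^{-1/3}$ for large $n$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell^q$ norm, and $\|\cdot\|_q$ for the $L^q(\mathrm P)$ norm of a scalar or of the length of a vector. Constants $C$ and $c$ do not depend on $n$.

A change of summation index gives
$$d_{a*V}(l)=A(\lambda_l)d_V(l)+n^{-1/2}\sum_{t\in\mathbb Z}r_l(t)V(t),\qquad |r_l(t)|\le\bar r(t),\quad\sum_t\bar r(t)\le2\sum_k|k||a(k)|. \tag{3}$$
Since $A$ is Lipschitz, a band with lowest frequency $\omega$ and at most $m$ elements satisfies
$$|d_{a*V}(I)-A(\omega)d_V(I)|\le C\delta|d_V(I)|+\sqrt\delta\sum_t\bar r(t)|V(t)|. \tag{4}$$
The same holds for $b$ and $B$.

### A.1 Preliminary lemmas

In this subsection (A1)–(A3) hold. Put $p:=2\lceil\log n\rceil$. For two probability laws, define
$$\Delta(P,P'):=p\sup_{\mathcal B}|P(\mathcal B)^{1/p}-P'(\mathcal B)^{1/p}|.$$
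Since $n^{-D/p}\ge e^{-D/2}$, the convergence $\Delta(P,P')\to0$ implies, for every fixed $D$ and uniformly in $\mathcal B$,
$$P'(\mathcal B)=(1+o(1))P(\mathcal B)+O(n^{-D}). \tag{5}$$

Let $\xi:=(\xi_1,\dots,\xi_n)$, let $\varphi(x):=\exp\sum_t\psi(x_t)$ be its density, and put $s:=(\psi'(\xi_t))_{t\le n}$. Since $|\psi'(x)|\le C(1+|x|)$, both $\xi$ and $s$ have centered i.i.d. coordinates with exponential tails.

**Lemma A.1.** *Let $F$ be a seminorm with $F(x)\le\sigma|x|$, and let $y$ be $\xi$ or $s$. For $p\le q\le6p$,*
$$\|F(y)\|_q\le\mathrm EF(y)+Cp^{3/2}\sigma.$$

*Proof.* Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) states that $\|(F-\mathrm EF)_+\|_q\le C\sqrt q\,\|\sqrt{V^+}\|_q$ for $q\geq2$. Here $V^+=\sum_t\mathrm E\{(F(y)-F(y^{(t)}))_+^2\mid y\}$, and $y^{(t)}$ has its $t$-th coordinate resampled. By convexity, $V^+\le\sigma^2(|y|_\infty^2+\mathrm Ey_1^2)$. Finally, $\||y|_\infty\|_q\le Cn^{1/q}q\le Cp$. ∎

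**Lemma A.2.** *If $P$ has a positive $C^1$ density $f$ with respect to the standard normal law $\gamma$ on $\mathbb R^k$, then*
$$\Delta(P,\gamma)\le C\sqrt p\,\|\nabla\log f\|_{L^p(P)},$$
*with $C$ independent of $k$.*

*Proof.* The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) gives $\|F-\int F\,d\gamma\|_{L^p(\gamma)}\le C\sqrt p\,\|\nabla F\|_{L^p(\gamma)}$. Take $F=f^{1/p}$. Then $\|F\|_{L^p(\gamma)}=1$ and $\|\nabla F\|_{L^p(\gamma)}=p^{-1}\|\nabla\log f\|_{L^p(P)}$. The triangle inequality gives
$$|P(\mathcal B)^{1/p}-\gamma(\mathcal B)^{1/p}|\le\|F-1\|_{L^p(\gamma)}\le2\Big\|F-\int F\,d\gamma\Big\|_{L^p(\gamma)}.\qquad∎$$

For a vector field $h$, put $\mathcal Dh:=\operatorname{div}h+s\cdot h$. Integration by parts gives $\mathrm E[\chi\,\mathcal Dh]=-\mathrm E[\nabla\chi\cdot h]$. All functions to which we apply this have polynomial growth, together with their first derivatives. Taking $U=\mathcal Dh$ and $\chi=U^{p-1}$, we obtain $\mathrm EU^p=-(p-1)\mathrm E[U^{p-2}\nabla U\cdot h]$. By Hölder's inequality,
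$$\|U\|_p^2\le p\,\|\nabla U\cdot h\|_{p/2}. \tag{6}$$

**Lemma A.3.** *Let $g\in\mathbb R^n$, and let $\Theta$ be a matrix with $\|\Theta\|_{\rm op}\le1/2$. The $\Delta$-distance between the laws of $\xi$ and $\xi+\Theta\xi+g$ is at most*
$$C\sqrt p\,\big(\|\Theta\|_{\rm HS}+|g|+p^{3/2}\|\Theta\|_{\rm op}\big).$$

*Proof.* For $0\le v\le1$, put
$$\xi^v:=\xi+v(\Theta\xi+g),\qquad\Theta_v:=(\mathrm{Id}+v\Theta)^{-1}\Theta,\qquad h:=\Theta_v\xi+(\mathrm{Id}+v\Theta)^{-1}g.$$
Let $0<\chi\le1$ be smooth with bounded derivatives, and put $y(v):=\mathrm E\chi(\xi^v)$. The chain rule and integration by parts give $y'(v)=-\mathrm E[\chi(\xi^v)\mathcal Dh]$. Hence $|y'|\le y^{1-1/p}\|\mathcal Dh\|_p$, that is, $p|(y^{1/p})'|\le\|\mathcal Dh\|_p$.

The gradient of $\mathcal Dh$ is $\operatorname{diag}(\psi''(\xi_t))h+\Theta_v^\top s$. By (6), $\|\mathcal Dh\|_p\le C\sqrt p\,(\|h\|_p+\|\Theta_v^\top s\|_p)$. Apply Lemma A.1 to both norms, integrate over $v$, and let $\chi$ approximate an indicator. ∎

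Identify $\mathbb C^I$ with $\mathbb R^{2|I|}$ through $\sqrt2(\operatorname{Re},\operatorname{Im})$, so that $\gamma$ becomes the standard real normal law. Then $d_\xi(I_j)=V_j\xi$, where the matrices $V_j$ of disjoint bands have jointly orthonormal rows. The projection $V_j^\top V_j$ has constant diagonal $2|I_j|/n$.

For $l,l',l''\in I_j$, each sum $\pm\lambda_l\pm\lambda_{l'}\pm\lambda_{l''}$ is within $O(\delta)$ of $\pm\omega_j$ or $\pm3\omega_j$. By the choice of $\Lambda$, it is not a multiple of $2\pi$ for large $n$. Hence
$$\sum_{t=1}^nx_ty_tz_t=0\qquad\text{for all }x,y,z\text{ in the range of }V_j^\top. \tag{7}$$

The next lemma is the main step. Bounding a score through a Stein kernel follows Ledoux, Nourdin and Peccati (2015). Higher-order expansions of this kind appear in Barbour (1986) and Fathi (2021).

**Lemma A.4.** *Fix $r$ and $D$. Let $I_1,\dots,I_r$ be disjoint bands in $\Lambda$ with at most $m$ elements each. Let $\mathcal E$ be an event determined by $V_2\xi,\dots,V_r\xi$, with $\mathrm P(\mathcal E)\ge n^{-D}$. For large $n$, the conditional law $P_{\mathcal E}$ of $V_1\xi$ given $\mathcal E$ satisfies*
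$$\Delta(P_{\mathcal E},\gamma)\le C_{r,D}\big(\sqrt{pn\delta^3}+p^5n^{-1/6}\big).$$

*Proof.* **Step 1: a formula for the score.** Define $\tau$ by
$$\tau(x)e^{\psi(x)}=\int_x^\infty\Big\{\tfrac12y(y-x)^2-(y-x)-\tfrac12\kappa_3\Big\}e^{\psi(y)}\,dy.$$
The integral over the whole line vanishes, so the right side also equals minus the integral over $(-\infty,x)$. The tail condition in (A3) therefore gives $|\tau(x)|\le C(1+|x|)$. Differentiation gives $(\tau e^\psi)'''=\frac12\kappa_3(e^\psi)''-(e^\psi)'-xe^\psi$. Thus, for smooth bounded $\chi$ with bounded derivatives,
$$\mathrm E[(\xi_t+s_t)\chi]=\tfrac12\kappa_3\,\mathrm E\,\partial_t^2\chi+\mathrm E[\tau(\xi_t)\partial_t^3\chi]. \tag{8}$$

Put $Q_1:=V_1^\top V_1$, $Q_2:=\sum_{j=2}^rV_j^\top V_j$ and $Q:=Q_1+Q_2$. The projection $Q$ has constant diagonal $\delta'\le2r\delta$. Let $\mathbf e_t$ be the $t$-th coordinate vector, and put
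$$q_t:=(Q\mathbf e_t-\delta'\mathbf e_t)/(1-\delta').$$
Then $Qq_t=Q\mathbf e_t$ and $|q_t|^2\le C\delta$, and the $t$-th coordinate of $q_t$ is zero.

If $\chi$ is a function of $Q\xi$, then $\partial_t\chi=\partial_{Q\mathbf e_t}\chi=\partial_{q_t}\chi$. In (8), integrate the first term on the right by parts along $Q\mathbf e_t$. Integrate the second along $q_t$, a direction in which $\tau(\xi_t)$ is constant. This yields
$$\mathrm E[\xi+s\mid Q\xi]=\mathrm E[\tfrac12\kappa_3\nu-\beta\mid Q\xi],\qquad \nu_t:=\frac{\partial^2_{Q\mathbf e_t}\varphi}{\varphi},\quad\beta_t:=\tau(\xi_t)\frac{\partial^3_{q_t}\varphi}{\varphi}. \tag{9}$$

Put $S:=V_1\xi$. The Lebesgue density of $P_{\mathcal E}$ at $x$ is proportional to $\int_{\ker V_1}\varphi(V_1^\top x+y)1_{\mathcal E}(y)\,dy$, which is positive and $C^1$. Differentiating under the integral shows that $f:=dP_{\mathcal E}/d\gamma$ satisfies
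$$\nabla\log f(S)=\mathrm E[V_1(\xi+s)\mid S,\mathcal E].$$
Choose measurably a unit vector $e(S)$ in the direction of $\nabla\log f(S)$. Put $w:=V_1^\top e(S)$ and $U:=w\cdot\nu$. Since $(S,1_{\mathcal E})$ is a function of $Q\xi$, (9) and Jensen's inequality give
$$\|\nabla\log f\|_{L^p(P_{\mathcal E})}\le\mathrm P(\mathcal E)^{-1/p}\big(|\kappa_3|\,\|U\|_p+\|\beta\|_p\big)\le C(\|U\|_p+\|\beta\|_p). \tag{10}$$

**Step 2: the skewness term.** We have $U=\varphi^{-1}\operatorname{tr}\{Q\operatorname{diag}(w)Q\,\nabla^2\varphi\}$. By (7), $Q_1\operatorname{diag}(w)Q_1=0$. Since the Hessian is symmetric,
$$U=s^\top Hs+\sum_tH_{tt}\psi''(\xi_t),\qquad H:=Q_2\operatorname{diag}(w)(2Q_1+Q_2).$$

On each affine space $\{V_1\xi=x\}$ the matrix $H$ is constant. The field $h:=Hs$ is tangent to this space, and $U=\mathcal Dh$ there. We may therefore integrate by parts within the space and then average over $x$. This proves (6) for the present $U$, with $H$ held fixed in the gradient:
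$$\nabla U=\operatorname{diag}(\psi''(\xi_t))(H+H^\top)s+(H_{tt}\psi'''(\xi_t))_t.$$

Put $z:=|Q_1s|_\infty+|Q_2s|_\infty$. Because $|w|=1$, we have $|Hs|\le2z$ and $|H^\top s|\le2z$. Also,
$$\sum_tH_{tt}^2\le\|H\|_{\rm HS}^2\le4\sum_tw_t^2(Q_2)_{tt}\le C\delta.$$
Hence $|\nabla U\cdot h|\le C(z^2+\delta)$. Apply Lemma A.1 to each coordinate of $Q_1s$ and $Q_2s$. Since $n^{1/p}\le C$, this gives $\|z\|_p\le Cp^{3/2}\sqrt\delta$. By (6),
$$\|U\|_p\le Cp^2\sqrt\delta. \tag{11}$$

**Step 3: the remainder.** Put $y_i:=\sum_k(q_t)_k^i\,\psi^{(i)}(\xi_k)$. Then $\partial_{q_t}^3\varphi/\varphi=y_1^3+3y_1y_2+y_3$, where $y_1=q_t\cdot s$, $|y_2|\le C\delta$ and $|y_3|\le C\delta^{3/2}$. Thus $|\beta_t|\le C(1+|\xi_t|)(|q_t\cdot s|+\sqrt\delta)^3$. By Hölder's inequality,
$$|\beta|\le C(n^{1/4}+|\xi|_4)\big(F(s)+n^{1/12}\sqrt\delta\big)^3,\qquad F(x):=|(q_t\cdot x)_t|_{12}.$$

The Marcinkiewicz–Zygmund inequality gives $\mathrm EF(s)\le Cn^{1/12}\sqrt\delta$. The inequality $|\cdot|_{12}\le|\cdot|_\infty^{5/6}|\cdot|^{1/6}$ gives $F(x)\le C\delta^{5/12}|x|$. Apply Lemma A.1 to $|\xi|_4$ in $L^{2p}$ and to $F(s)$ in $L^{6p}$. We obtain
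$$\|\beta\|_p\le Cn^{1/4}\big(n^{1/12}\delta^{1/2}+p^{3/2}\delta^{5/12}\big)^3\le C\big(\sqrt{n\delta^3}+p^{9/2}n^{-1/6}\big).$$
Together with (10), (11) and Lemma A.2, this proves the lemma. ∎

### A.2 Proof of Theorem 3.1

Fix $r$ and $D>r$. Since $n\delta^3=m^3/n^2$, the bound in Lemma A.4 tends to zero. By (5) and induction on $|J|\le r$,
$$\mathrm P(V_j\xi\in\mathcal C_j,\ j\in J)=(1+o(1))\prod_{j\in J}\gamma(\mathcal C_j)+O(n^{-D}), \tag{12}$$
uniformly in $J$ and the Borel sets $\mathcal C_j$. In the induction step we condition on all events but one. If their intersection has probability below $n^{-D}$, both sides of (12) are $O(n^{-D})$ by the induction hypothesis.

Next, condition on $(\xi_t)_{t\notin[1,n]}$. We may assume $\sum_{t\notin[1,n]}\bar r(t)|\xi_t|\le\log n$, since this has probability tending to one. By (3), $Y_j=V_j\xi+E_j\xi+\mu_j'$, where
$$\|E_j\|_{\rm HS}^2\le C(m\delta^2+\delta),\qquad\|E_j\|_{\rm op}\le C\sqrt\delta,\qquad|\mu_j'|\le C(\eta_n+\sqrt\delta\log n).$$
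Given $J$, put $\Theta:=\sum_{j\in J}V_j^\top E_j$ and $g:=\sum_{j\in J}V_j^\top\mu_j'$. Then $Y_j=V_j(\xi+\Theta\xi+g)$ for $j\in J$. The bound in Lemma A.3 tends to zero, so (12) also holds with $Y_j$ in place of $V_j\xi$.

We finish by inclusion–exclusion, as Davis and Mikosch (1999) do for the periodogram. Let $\mathcal C_j$ be the complement of $\mathcal B_j$, and fix $b_0>1$.

Suppose first that $\sum_j\gamma(\mathcal C_j)\le b_0$. Put $\Sigma_k:=\sum_{|J|=k}\mathrm P(Y_j\in\mathcal C_j,\ j\in J)$, and let $\Sigma_k^*\le b_0^k/k!$ be its value for independent standard normal vectors. By (12), $\Sigma_k-\Sigma_k^*\to0$ for $k\le r$. By the Bonferroni inequalities, the difference in the theorem is at most $2b_0^r/r!+o(1)$. As $r$ is arbitrary, it tends to zero uniformly over such sets.

If $\sum_j\gamma(\mathcal C_j)>b_0$, choose a subcollection whose sum lies in $(b_0-1,b_0]$. The first case shows that both probabilities in the theorem are at most $e^{1-b_0}+o(1)$. Letting $b_0\to\infty$ completes the proof. ∎

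### A.3 Proof of Theorem 4.1

Condition on $X_1$, and fix an integer $r\ge2$. Divide the integers into cells $[im,(i+1)m)$. Assign to each nonzero window the class $i$ modulo $r$, where cell $i$ contains the least index of its support.

Let $\mathcal E\subset\mathbb R^n$ be the set of responses for which $R_n>x$. Let $\mathcal E_k\subset\mathcal E$ be the corresponding set when the windows of class $k$ are deleted. The sets $\mathcal E\setminus\mathcal E_k$ are disjoint. Hence every law $P$ satisfies
$$0\le P(\mathcal E)-r^{-1}\sum_kP(\mathcal E_k)\le1/r. \tag{13}$$

After class $k$ is deleted, each remaining window lies in one of a sequence of disjoint blocks $I_j$ of $r$ consecutive cells. For large $n$, the blocks that meet $\Lambda$ lie in a fixed compact neighborhood of $\Lambda$ that avoids $0$, $2\pi/3$, $\pi$ and the zeros of $A$. Under $H_0$,
$$d_0(I_j)=B(\omega_j)d_1(I_j)+A(\omega_j)Y_j,\qquad\mu_j:=\frac{d_{b*X_1}(I_j)-B(\omega_j)d_1(I_j)}{A(\omega_j)},$$
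with $Y_j$ as in Theorem 3.1. By (4), Assumption 4.1 and (A2),
$$\max_j|\mu_j|^2=O_p\{\delta^2(m+\sqrt n)+\delta\}=o_p(1/\log n). \tag{14}$$

By the invariance (1), the complement of $\mathcal E_k$ has the form $\{Y_j\in\mathcal B_j\text{ for all }j\}$. For a Gaussian white noise response, its probability is exactly $\prod_j\gamma(\mathcal B_j)$. Theorem 3.1, with $rm$ in place of $m$, shows that the two probabilities differ by $o_p(1)$. This bound does not depend on $x$, $\mathcal W$ or $\mathcal Z$. By (13), the difference in the theorem is at most $1/r+o_p(1)$, and $r$ is arbitrary. ∎

### A.4 Proof of Theorem 4.2

**(i)** Pass to a subsequence on which $m^3\log n/n^2\ge c$. Use the indicators of $M\asymp n/m$ disjoint bands with $m$ elements, and the single covariate $Z(t)=X_1(t-1)$, whose residual spectrum is zero. Then
$$d_Z(l)=e^{-\mathrm i\lambda_l}\big[d_1(l)+n^{-1/2}\{X_1(0)-X_1(n)\}\big].$$
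For any $z\in\mathbb C$, the bound $|e^{-\mathrm i\lambda_l}-z|\ge c\delta$ holds throughout the first third or throughout the last third of a band. The $|d_1(l)|^2$ are independent exponential variables, and $m^2/n\to\infty$. So, with probability tending to one,
$$\nu_j:=|\Pi_jd_Z(I_j)|^2\ge cm^3/n^2\quad\text{for all }j.$$

Given $X_1$, the residual coherences of the bands are independent. The $j$-th has law $\mathrm{Beta}(1+k,m-2)$, where $k$ is Poisson with mean $\nu_j$. For $R_n^*$ the same holds with $k=0$. Hence $q:=(1-c_\alpha^*)^{m-2}=1-(1-\alpha)^{1/M}$ and $(m-2)c_\alpha^*\sim\log M$.

The upper tail of $\mathrm{Beta}(2,m-2)$ at $x$ is $(1-x)^{m-2}\{1+(m-2)x\}$. So band $j$ exceeds $c_\alpha^*$ with probability at least
$$q\{1+(1-e^{-\nu_j})(m-2)c_\alpha^*\}.$$
Considering $M\le n^{1/4}$ and $M>n^{1/4}$ separately shows that $\min(1,\nu_j)\log M$ is bounded away from zero. The last display is therefore at least $(1+c')q$ for some $c'>0$. The rejection probability is at least $1-(1-\alpha)^{1+c'}+o(1)$.

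**(ii)** Let $I$ be the band, and let $\Pi$ be the projection on $d_1(I)^\perp$. It suffices to find a closed set $\mathcal K\subset d_1(I)^\perp$, invariant under complex scalars, with two properties. It contains $\Pi d_\xi(I)$ with probability tending to one, and it contains the Gaussian counterpart with probability tending to zero.

Indeed, take $\mathcal Z:=\{Z\in\mathbb R^n:d_Z(I)\in\mathcal K\}$. By compactness of the unit sphere, the statistic equals one exactly when the residual of the response lies in $\mathcal K\setminus\{0\}$. Then $c_\alpha^*<1=R_n$ with probability tending to one.

Write $d_\xi(I)=F\xi$, $P:=F^*F$ and $z:=P\xi$. We have $\mathrm E|z_t|^2=\delta$ and $\mathrm Ez_t^2=0$. Counting the solutions of $l_1+l_2=l_3+l_4$ in $I$ gives
$$\mathrm E|z_t|^4=2\delta^2+\kappa_4\sum_k|P_{tk}|^4=2\delta^2+\kappa_4\frac{2m^3+m}{3n^3}.$$

By (A3), the density $e^\psi$ is at least a constant times the smaller of the two tail probabilities. Hence $\xi$ satisfies a Poincaré inequality with a constant independent of $n$ (Bobkov and Houdré, 1997). This gives
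$$\operatorname{Var}|z|^2\le Cm,\qquad\operatorname{Var}|z|_4^4\le C\,\mathrm E|z|_6^6\le Cn\delta^3.$$

Now $\tilde z:=F^*\Pi F\xi=z-\varsigma v$, where $\varsigma=O_p(1)$, $|v|=1$ and $|v|_\infty\le\sqrt\delta$. Replacing $z$ by $\tilde z$ changes $|z|^2$ by $O_p(1)$. It changes $|z|_4^4$ by at most $C(|\varsigma||z|_6^3+|\varsigma|^4\delta)=O_p(\sqrt{n\delta^3})$. Therefore
$$n|\tilde z|_4^4/|\tilde z|^4=2+\tfrac23\kappa_4\delta+O_p(m^{-1/2}).$$
The same holds for Gaussian noise with $\kappa_4=0$. Since $\delta\sqrt m\to\infty$, we may take
$$\mathcal K:=\big\{y\perp d_1(I):\big|n|F^*y|_4^4-2|y|^4\big|\ge\tfrac13|\kappa_4|\delta|y|^4\big\}.$$

**(iii)** The equation $l_1+l_2+l_3=n$ now has $(\frac34+o(1))m^2$ solutions in $I$. Thus $\sum_tz_t^3$ has mean $(\frac34+o(1))\kappa_3m^2/n$. Its variance is at most $C\,\mathrm E|z|_4^4\le Cm^2/n$. Passing to $\tilde z$ changes it by at most $C(|\varsigma||z|_4^2+|\varsigma|^3\sqrt\delta)=O_p(m/\sqrt n)$. The argument of (ii) applies with
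$$\mathcal K:=\Big\{y\perp d_1(I):\Big|\sum_t(F^*y)_t^3\Big|\ge\tfrac12|\kappa_3|m^{1/2}n^{-1}|y|^3\Big\}.\qquad∎$$

### A.5 Proof of Lemma 4.1

We use the product formula (Brillinger, 1981, Theorem 2.3.2). A joint cumulant of products is a sum over those partitions of the factors that connect all the products. Each term is the product of the cumulants of the blocks.

First, for $U_1,\dots,U_k\in\mathcal V\cup\{X_1\}$,
$$\sum_{t_2,\dots,t_k}|\operatorname{cum}\{U_1(0),U_2(t_2),\dots,U_k(t_k)\}|\le C_k, \tag{15}$$
whatever the lags. To see this, fix a connecting partition. Order its blocks so that each one meets $U_1$ or a product met by an earlier block. Going through the blocks in reverse order, sum each over the times of the products that it is the first to reach. At least one of its arguments is then fixed, so (B1) bounds the sum independently of the lags.

Centering $U$ and $V$ does not change their transforms on $I$, so assume that they are centered. With $P$ as in Section A.4,
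$$W:=\langle d_U(I),d_V(I)\rangle=\sum_{t,t'}P_{t't}U(t)V(t').$$
The Dirichlet kernel bounds give $|P_{t't}|\le\delta$ and $\sum_t|P_{t't}|\le C\log n$.

Expand a joint cumulant of $k\ge2$ copies of $W$ or $\overline W$ by the product formula. Blocks of size one vanish, so a partition has at most $k$ blocks. The blocks are the vertices of a connected graph whose $k$ edges are the factors $P$. Choose a spanning tree. At least one edge lies outside it, and we bound each such edge by $\delta$. Summing along the tree with (15) bounds the cumulant by
$$Cn\delta(\log n)^{k-1}=Cm(\log n)^{k-1}.$$
A central moment of order $q$ is a sum of products of at most $q/2$ such cumulants. This proves the inequality.

Finally, $\mathrm E|d_1(I)|^2\le Cm$, and there are at most $n^2$ bands. Taking $q=10$ gives $\max_I|d_1(I)|^2=O_p(m+n^{1/5}\sqrt m\log n)=O_p(m+\sqrt n)$. ∎

### A.6 Proof of Theorem 4.3

Call a lag pattern *separated* if it has order $K$ and all its gaps $u_{i+1}-u_i$ are at least $\sqrt L$. The number of separated patterns is $N'=(1+o(1))N$.

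**Lemma A.5.** *Under the assumptions of Theorem 4.3, there is $c_0>0$, and for each $\eta>0$ there is $C_\eta$, such that the following holds with probability tending to one. For all $j$ and all separated $u$, the vectors $d_1(I_j)$ and $e_j(u)$ are nonzero. Among separated $v\ne u$, the quantity $|\langle e_j(u),e_j(v)\rangle|$ never exceeds $1-c_0$, and it exceeds $\eta$ at most $C_\eta$ times.*

*Proof.* Let $\sigma(h)$ be the autocovariance of $X_1$, and let $u,v$ be separated. Expand $\operatorname{Cov}\{Z_u(h),Z_v(0)\}$ by the product formula.

A block containing two factors of the same product has diameter at least $\sqrt L$. By (B1), partitions with such a block contribute $o(1)$ in $\ell^1$ over $h$. The other partitions are matchings, with terms $\prod_i\sigma(h-u_i+v_{\varpi(i)})$ for permutations $\varpi$. If $\varpi$ has an inversion, two of the arguments differ by at least $2\sqrt L$, and the term is again $o(1)$ in $\ell^1$. Only the identity remains. The same expansion gives $\sum_h|\operatorname{Cov}\{Z_u(h),X_1(0)\}|=o(1)$.

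We have
$$\mathrm E\langle d_U(I),d_V(I)\rangle=\sum_{l\in I}\sum_{|h|<n}(1-|h|/n)\operatorname{Cov}\{U(h),V(0)\}e^{-\mathrm ih\lambda_l}.$$
By Lemma 4.1 with large $q$ and (B2), all these inner products are within $o_p(m)$ of their means, uniformly. Hence, uniformly in $j,u,v$,
$$m^{-1}|d_1(I_j)|^2=2\pi f_{11}(\omega_j)+o_p(1),\qquad m^{-1}\langle d_{Z_u}(I_j),d_1(I_j)\rangle=o_p(1),$$
$$m^{-1}\langle\Pi_jd_{Z_u}(I_j),\Pi_jd_{Z_v}(I_j)\rangle=\Gamma(\omega_j,v-u)+o_p(1).$$
Here, for $k=(0,k_2,\dots,k_K)$,
$$\Gamma(\omega,k):=\sum_he^{-\mathrm ih\omega}\prod_{i=1}^K\sigma(h+k_i)=2\pi\int_{[-\pi,\pi]^{K-1}}e^{\mathrm i\sum_{i\ge2}k_iy_i}f_{11}\Big(\omega-\sum_{i\ge2}y_i\Big)\prod_{i\ge2}f_{11}(y_i)\,dy.$$

These are the Fourier coefficients of a function bounded above and below by positive constants. Subtracting the lower bound shows that $|\Gamma(\omega,k)|\le(1-2c_0)\Gamma(\omega,0)$ for $k\ne0$ and some $c_0>0$. Also $\Gamma(\omega,0)\ge c$ and $\sum_k|\Gamma(\omega,k)|\le(\sum_h|\sigma(h)|)^K$. These three bounds give the lemma. ∎

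**Step 1: Gaussian white noise.** Condition on an input for which Lemma A.5 holds. Define $\rho$ by $(1-\rho)^{m-2}=e^{-x}/(MN)$, so that $m\rho=\ell_n^2+x+o(1)$. The residuals $y_j$ of the response are independent standard complex normal vectors in dimension $m-1$. Each nonzero $e_j(u)$ therefore gives a residual coherence above $\rho$ with probability exactly $e^{-x}/(MN)$.

Suppose that two unit vectors $e,e'$ with $|\langle e,e'\rangle|=\varrho<1$ both do so. Then the projection of $y_j$ on their span has squared length greater than $2\rho|y_j|^2/(1+\varrho)$. By the tail formula for $\mathrm{Beta}(2,m-3)$, this has probability at most $C(\log n)(MN)^{-2/(1+\varrho)}$. The sum over separated pairs in one band is thus at most
$$C\log n\,\big\{NC_\eta(MN)^{-2/(2-c_0)}+N^2(MN)^{-2+2\eta}\big\}.$$
By (B2), this is $o(1/M)$ for small $\eta$.

The union bound over all patterns, and the second Bonferroni inequality over separated patterns, show that band $j$ exceeds $\rho$ with probability $(1+o(1))e^{-x}/M$, uniformly in $j$. Independence of the bands proves the theorem for $R_n^*$. Equivalently, $2\ell_n(\sqrt{mR_n^*}-\ell_n)$ has the Gumbel limit.

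**Step 2: reduction to linear forms.** Lemma 4.1 also applies with $\xi$ in place of $X_1$. It gives $\max_j\big||d_\xi(I_j)|^2-m\big|=O_p(m^{3/4})$. By (4) and (14), under $H_0$,
$$\max_j\big|\Pi_jd_0(I_j)/A(\omega_j)-\Pi_jd_\xi(I_j)\big|=o_p(1/\ell_n). \tag{16}$$

Put $S_n:=\max_{j,u}|\langle d_\xi(I_j),e_j(u)\rangle|$. Linear forms in $\xi$ with unit coefficient vectors have uniformly bounded moments of every order. So $S_n$ and $\max_j|(\mathrm{Id}-\Pi_j)d_\xi(I_j)|$ are $O_p(m^{1/8})$. It follows that $\sqrt{mR_n}=S_n+o_p(1/\ell_n)$. The same holds for Gaussian white noise. It remains to show that the limit law of $2\ell_n(S_n-\ell_n)$ does not depend on the law of $\xi_t$.

**Step 3: replacement.** We use the smooth maximum of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Condition on $X_1$. Discretize the phase at $n$ equally spaced points. Up to a factor $1+O(n^{-2})$, $S_n$ is then a maximum of $nMN$ real forms $a_k\cdot\xi$, with $|a_k|\le1$ and $|a_k|_\infty\le\sqrt\delta$.

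Put $\beta:=\log^2n$ and $F(x):=\beta^{-1}\log\sum_ke^{\beta a_k\cdot x}$. This function differs from the maximum by $O(1/\log n)=o(1/\ell_n)$. For a fixed bounded $\chi$ with three bounded derivatives, put $\Psi:=\chi(2\ell_n(F-\ell_n))$. Let $\pi_k(x)$ be the probability weights proportional to $e^{\beta a_k\cdot x}$. Differentiation and Jensen's inequality give
$$|\partial_t^3\Psi(x)|\le C\beta^3\sum_k\pi_k(x)|a_{kt}|^3\le C\beta^3\sqrt\delta\sum_k\pi_k(x)a_{kt}^2.$$

Let the $g_t$ be independent standard normals. Let $x^v$ have coordinates $\xi_t$ with probability $v$ and $g_t$ otherwise, independently. Then $\frac d{dv}\mathrm E\Psi(x^v)$ is the sum over $t$ of the expected change in $\Psi$ when coordinate $t$ is switched from $g_t$ to $\xi_t$. Expand about the value zero of that coordinate. The terms of order at most two cancel.

By (A1), the event $|\xi_t|+|g_t|>(\beta\sqrt\delta)^{-1}$ contributes $o(1/n)$ to each remainder. Off this event, moving the coordinate changes every $\pi_k$ by a bounded factor. Moreover, the expected weight with coordinate $t$ set to zero is at most $C\,\mathrm E\pi_k(x^v)$. This holds because $x^v_t$ is independent of the other coordinates and satisfies $|x_t^v|\le2$ with probability at least $3/4$. Hence
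$$\Big|\frac d{dv}\mathrm E\Psi(x^v)\Big|\le C\beta^3\sqrt\delta\;\mathrm E\sum_k\pi_k(x^v)|a_k|^2+o(1)\to0,$$
uniformly in $v$ and in the input. Integrating over $v$ completes the proof. ∎

### A.7 Proof of Theorem 4.4

**(i)** The classes $\mathcal H(\theta)$ decrease in $\theta$, so we may assume $\theta_n\le2\ell_n$. Given $G$, let $(j,u)$ attain $\rho_n(G)$. Put $g:=\Pi_jd_G(I_j)/A(\omega_j)$ and $\sigma^2:=|g|^2+m$.

By (16), the residual of the response, divided by $A(\omega_j)$, is $y=g+\Pi_jd_\xi(I_j)+o_p(1)$. The remainder is bounded independently of $G$. For each unit vector $e$ we have $\mathrm E|\langle d_\xi(I_j),e\rangle|^2=1$, and $\operatorname{Var}|d_\xi(I_j)|^2\le Cm$. Hence, uniformly in $G$,
$$|\langle y,e_j(u)\rangle|\ge\sigma\theta_n/\sqrt m-O_p(1),\qquad|y|^2=\sigma^2+O_p(\sigma).$$
Since $\sigma\ge\sqrt m\gg\theta_n$, it follows that $\sqrt{mR_n}\ge\theta_n-O_p(1)$. The critical value of $\sqrt{mR_n}$ is $\ell_n+o(1)$, which proves (i).

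**(ii)** We use a truncated second moment argument (see Ingster and Suslina, 2003). Condition on an input for which Lemma A.5 holds, and put $\vartheta:=\theta_n+1$.

For each band $j$ and separated $u$, let $G_{ju}$ be the real series whose transform is $\vartheta e_j(u)$ on $I_j$ and zero at the other frequencies in $[0,\pi]$. It is a multiple of a band-passed lagged product with its linear part removed. For large $n$ it lies in $\mathcal H(\theta_n)$, because $m\vartheta^2/(m+\vartheta^2)\ge\theta_n^2$. Its likelihood ratio against $H_0$ is
$$\mathcal L_{ju}=\exp(2\vartheta W_{ju}-\vartheta^2),\qquad W_{ju}:=\operatorname{Re}\langle d_0(I_j)-d_{b*X_1}(I_j),e_j(u)\rangle,$$
and $W_{ju}\sim N(0,1/2)$ under $H_0$.

Put $\mathcal L'_{ju}:=\mathcal L_{ju}1\{W_{ju}\le\ell_n\}$. Then $\mathrm E_0\mathcal L'_{ju}=\Phi(\sqrt2(\ell_n-\vartheta))\to1$, where $\Phi$ is the standard normal distribution function. Terms from different bands are independent. Within a band,
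$$\mathrm E_0\mathcal L'_{ju}\mathcal L'_{jv}\le\min\Big[MNe^{-(\ell_n-\vartheta)^2},\ \exp\{2\vartheta^2|\langle e_j(u),e_j(v)\rangle|\}\Big].$$
By Lemma A.5, the average of the $MN'$ variables $\mathcal L'_{ju}$ has variance at most
$$(C_\eta+1)(N/N')e^{-(\ell_n-\vartheta)^2}+M^{-1}(MN)^{2\eta},$$
which tends to zero for small $\eta$.

The average of the untruncated ratios therefore tends to one in $L^1$. So the average power of any test over the $G_{ju}$ exceeds its size by at most $o(1)$, and the same bound holds for the smallest power. ∎
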